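\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Sets of Non-Isolated Minima Allowed by Local Convexity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local convergence theorems for stochastic gradient descent are often stated for an arbitrary compact set of minima. We determine which sets can actually occur when the loss has a Lipschitz gradient. The restricted secant inequality allows exactly the sets of positive $\mu$-reach, with dimension-free bounds on the best condition number. Weak quasar-convexity allows exactly the sets of positive weak feature size. In the plane, the Polyak--{\L}ojasiewicz inequality allows exactly the linearly locally contractible sets; in particular, a Jordan curve occurs if and only if it is a quasicircle. The last characterization fails in $\R^3$, but it holds in every dimension once extra coordinates and one circle factor are added.
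\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD),
\[
x_{n+1}=x_n-a_n(\nabla f(x_n)+\xi_n),
\]
is routinely run on losses whose minima form a continuum. Ko and Li \cite{KL} studied it near a compact set $\X$ of minima. They assume that $\nabla f$ is locally Lipschitz and impose a lower bound on $(\nabla f(x),x-x_p)$, where $x_p$ is any nearest point of $\X$. Different lower bounds give the local restricted secant inequality (LRSI), weak quasar-convexity (WQC, close to the aiming condition of \cite{aim}), and the non-negative support condition (NNS). They compare these with local Polyak--{\L}ojasiewicz (PL$^*$) and quadratic growth (QG$^*$) conditions. The choice matters: for $a_n=an^{-\beta}$, the leading term of their concentration inequality decays like $N^{-\beta}$ under LRSI and like $N^{-(1-\beta)}$ under WQC.

An attraction of this framework is that nothing is assumed about the shape of $\X$. The conditions on $f$ may nevertheless restrict it. We therefore ask: \emph{for each condition, which compact sets are the set of minima of some loss that satisfies it?}

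Much is known at two extremes of regularity. For $C^2$ losses, Rebjock and Boumal \cite{RB} showed that PL$^*$, QG$^*$ and LRSI are equivalent and force the minima to form a submanifold. Boumal, Criscitiello and Rebjock \cite{BCR} characterized the manifolds that occur for $C^\infty$ globally PL functions, and Sontag \cite{Son} extended this to a wider class of smooth functions. Without differentiability, Garrigos \cite{Gar} showed that every closed set occurs under a subgradient PL inequality.

Convergence analyses usually work between these extremes, with a Lipschitz gradient. Here convex sets and a cross are known to occur \cite{RB}. There are also topological restrictions: Cibotaru and Galaz-Garc\'ia \cite{CG} proved that zero sets of Kurdyka--{\L}ojasiewicz functions have mapping cylinder neighborhoods. We know of no earlier characterization in this class. Table~\ref{tab} gives our answers.

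\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Condition & Inequality near $\X$ (with $\min f=0$) & Sets $\X$ that occur\\
\hline
QG$^*$ & $f(x)\ge\mu\|x-x_p\|^2$ & all compact sets\\
NNS$^+$ & $(\nabla f(x),x-x_p)>0$ for $x\notin\X$ & positive weak feature size\\
WQC & $(\nabla f(x),x-x_p)\ge\zeta f(x)$ & positive weak feature size\\
LRSI & $(\nabla f(x),x-x_p)\ge\mu\|x-x_p\|^2$ & positive $\nu$-reach for some $\nu>0$\\
PL$^*$ & $\|\nabla f(x)\|^2\ge\mu f(x)$ & linearly locally contractible\\
\hline
\end{tabular}
\caption{The conditions and their sets of minima. The first four rows hold in every dimension. The last holds as stated in the plane, and in general after replacing $\X$ by $\X\times\{0\}\times S^1$.}\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We characterize the sets allowed by the three conditions of \cite{KL}. One explicit loss satisfies LRSI whenever any loss with the same minima does. Our bound on its condition number is dimension-free and, in the worst case, sharp up to a factor of two.
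\item We characterize the planar sets allowed by PL$^*$, and we prove a stabilized characterization in all dimensions. A knot in $\R^3$ shows that some stabilization is necessary.
\item We separate the conditions by examples in which no change of loss can help. We also show that LRSI with condition number arbitrarily close to $1$ permits fractal sets of minima.
\end{itemize}

\section{Preliminaries}
\subsection{Notation}
The set $\X\subset\R^d$ is nonempty and compact. We write $\delta(x)=\dist(x,\X)$ and $N_r=\{\delta\le r\}$, and $\Pi(x)$ is the set of points of $\X$ nearest to $x$. Balls $B(x,s)$ are closed. The letter $C$ denotes constants that may change between occurrences.

\begin{defn}[\cite{CL,CCL}]
For $x\notin\X$, let
\[
\chi(x)=\frac{\dist(x,\conv\Pi(x))}{\delta(x)}\in[0,1],
\qquad
\chi_*=\lim_{r\downarrow0}\ \inf_{N_r\setminus\X}\chi .
\]
The set $\X$ has \emph{positive weak feature size} if $\chi>0$ on some $N_r\setminus\X$. It has \emph{positive $\nu$-reach} if $\chi\ge\nu$ on some $N_r\setminus\X$.
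\end{defn}

These notions come from geometric inference, where the parameter $\nu$ is usually called $\mu$. Positive $\nu$-reach for some $\nu>0$ means $\chi_*>0$. The zeros of $\chi$ are the critical points of $\delta$ in the sense of Grove and Shiohama \cite{GS}.

\begin{defn}[see \cite{Sem}]
The set $\X$ is \emph{linearly locally contractible} (LLC) if there are $\lambda\ge1$ and $\bar s>0$ such that the inclusion $\X\cap B(p,s)\to\X\cap B(p,\lambda s)$ is null-homotopic for all $p\in\X$ and $0<s\le\bar s$.
\end{defn}

This property depends only on the metric space $\X$ and is preserved by bi-Lipschitz maps.

\subsection{Assumptions}
\begin{assumption}\label{as}
The function $f:\R^d\to[0,\infty)$ has a locally Lipschitz gradient, and $f^{-1}(0)=\X$.
\end{assumption}

We call such an $f$ a \emph{loss for $\X$}. If $\nabla f$ is $L$-Lipschitz on $N_r$, then
\begin{equation}\label{upper}
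\|\nabla f\|\le L\delta,\qquad f\le L\delta^2/2\qquad\text{on }N_r.
\end{equation}
Each condition in Table~\ref{tab} is required for all $x$ in some $N_r$ and all $x_p\in\Pi(x)$, with $\mu>0$ and $0<\zeta\le1$. Condition NNS$^+$ is NNS with a support function that is positive off $\X$, as in \cite[Theorem 3.1(ii)]{KL}.

We call $\X$ an \emph{LRSI set} if some loss for $\X$ satisfies LRSI, and similarly for the other conditions. For an LRSI set, $\kappa(\X)$ denotes the infimum of $L/\mu$ over all such losses and radii $r$.

\section{Sets of Minima under Local Convexity Conditions}
\subsection{Relations for a fixed loss}
The relations of LRSI to WQC and QG$^*$ are listed as open in \cite[Figure 3]{KL}. The positive implications are elementary, and we claim no novelty for them. They are proved in the appendix.

\begin{prop}\label{rel}
A loss satisfies LRSI if and only if it satisfies both WQC and QG$^*$. Moreover, LRSI implies PL$^*$, and WQC implies NNS$^+$.
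\end{prop}

\subsection{Main results}
Our first result concerns the function
\begin{equation}\label{can}
f_\X(x)=\max_{y\in\R^d}\Big\{\tfrac14\delta(y)^2-\tfrac12\|x-y\|^2\Big\}.
\end{equation}
This is a Lasry--Lions regularization \cite{LL} of $\delta^2/2$. Its smoothness is known, and it has been used to detect the medial axis \cite{ZCO}. What we add is its secant inequality.

\begin{theorem}[Sets allowed by LRSI]\label{T1}
\leavevmode
\begin{itemize}
\item[(i)] The function $f_\X$ has a $1$-Lipschitz gradient, and $\delta^2/4\le f_\X\le\delta^2/2$. Hence every compact set is a QG$^*$ set.
\item[(ii)] Let $x\notin\X$ and $y=x+\nabla f_\X(x)$. Then $\delta(x)\le\delta(y)\le2\delta(x)$, and for every $x_p\in\Pi(x)$,
\[
(\nabla f_\X(x),x-x_p)\ge\frac{\chi(y)^2}{4-3\chi(y)^2}\,\delta(x)^2 .
\]
\item[(iii)] The set $\X$ is an LRSI set if and only if $\chi_*>0$. In that case $f_\X$ satisfies LRSI, and
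\begin{equation}\label{kappa}
\frac1{\chi_*}\le\kappa(\X)\le\frac4{\chi_*^2}-3 .
\end{equation}
\item[(iv)] For every $\nu\in(0,1)$ there is a planar set with $\chi_*=\nu$ and $\kappa(\X)\ge 2/\nu^2-1$.
\end{itemize}
\end{theorem}

\begin{theorem}[Sets allowed by WQC and NNS$^+$]\label{T2}
The following are equivalent:
\begin{itemize}
\item[(i)] $\X$ has positive weak feature size;
\item[(ii)] some $C^\infty$ loss for $\X$ satisfies WQC with $\zeta=1$;
\item[(iii)] $\X$ is a WQC set;
\item[(iv)] $\X$ is an NNS$^+$ set.
\end{itemize}
\end{theorem}

The PL$^*$ condition does not refer to nearest points, and its answer is of a different kind.

\begin{theorem}[Sets allowed by PL$^*$]\label{T3}
\leavevmode
\begin{itemize}
\item[(i)] Every PL$^*$ set is LLC.
\item[(ii)] A compact set $\X\subset\R^2$ is a PL$^*$ set if and only if it is LLC.
\item[(iii)] A compact set $\X\subset\R^d$ is LLC if and only if $\X\times\{0\}\times S^1\subset\R^d\times\R^d\times\R^2$ is a PL$^*$ set.
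\end{itemize}
The losses in (ii) and (iii) can be chosen $C^\infty$ away from their minima.
\end{theorem}

\begin{cor}\label{jordan}
A Jordan curve in the plane is a PL$^*$ set if and only if it is a quasicircle.
\end{cor}

\begin{rem}
The Koch snowflake is thus the set of minima of a PL$^*$ loss with a Lipschitz gradient, and so are curves of every Hausdorff dimension in $[1,2)$. These losses have a bounded Hessian off the curve. By \cite{RB}, a $C^2$ loss would force the curve to be $C^1$.
\end{rem}

\subsection{Examples and separations}
\begin{example}[Well-conditioned fractals]
Suppose that, for all $p\in\X$ and all $s\le\bar s$, the set $\X\cap B(p,s)$ is within Hausdorff distance $\epsilon s$ of a convex set. Take $p\in\Pi(x)$ and $s=2\delta(x)$, so that $\Pi(x)\subset B(p,s)$. Every point of $\conv\Pi(x)$ is then within $2\epsilon s$ of $\X$. Hence $\chi_*\ge1-4\epsilon$, and $\kappa(\X)\le1+\mathcal O(\epsilon)$. Koch curves with a small bending angle have this flatness property with arbitrarily small $\epsilon$, and their dimension exceeds $1$.
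\end{example}

\begin{example}[WQC but not PL$^*$]\label{fan}
Let $\X$ be star-shaped about $0$. Minimality of $x_p$ on $[0,x_p]$ gives $(x-x_p,x_p)\ge0$. Thus $(x-x_p,x)\ge\delta(x)^2$ for every projection, and $\chi>0$ everywhere off $\X$. So every compact star-shaped set is a WQC set. The planar cone over a Cantor set is not locally connected, so it is neither a PL$^*$ set nor an LRSI set.
\end{example}

\begin{example}[PL$^*$ but not NNS$^+$]\label{comb}
Consider the comb
\[
\X=\big([0,1]\times\{0\}\big)\cup\bigcup_{n\ge0}\{2^{-n}\}\times[0,2^{-n}].
\]
Any two of its points are joined by a unique arc in $\X$, whose length is at most four times their distance. Contracting along these arcs shows that $\X$ is LLC, so it is a PL$^*$ set. For $n\ge1$, however, the point $(3\cdot2^{-n-1},2^{-n})$ is the midpoint of its two projections. Hence no loss for $\X$ satisfies NNS$^+$, WQC or LRSI.
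\end{example}

Thus the classes of WQC sets and PL$^*$ sets are incomparable. Each lies strictly between the class of LRSI sets and the class of QG$^*$ sets.

\begin{example}[Theorem~\ref{T3}(ii) fails in $\R^3$]\label{knot}
Take a polygonal loop with an edge containing $[0,e_1]$. Tie similar polygonal trefoils in it inside the disjoint balls $B(2^{-n}e_1,2^{-n-2})$, for all large $n$. The resulting curve $\X$ is bi-Lipschitz to a circle, so it is LLC. It is a classical wild knot, and $\pi_1(\R^3\setminus\X)$ is not finitely generated: three-colorings of the individual trefoils give infinitely many homomorphisms to the symmetric group $S_3$.

Suppose that a loss for $\X$ satisfied PL$^*$ on $N_r$. Take $0<c<\min_{\{\delta=r\}}f$ and $U=\{x\in N_r:f(x)<c\}$. Gradient ascent deformation retracts $S^3\setminus\X$ onto $S^3\setminus U$. The latter is a compact manifold with boundary, so its fundamental group is finitely generated, a contradiction. Obstructions of this kind are developed in \cite{CG}.
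\end{example}

\section{Geometric Analysis}
\subsection{Outline of the proofs}
Averaging a secant inequality over $\Pi(x)$ gives a lower bound on $\chi(x)$. For the converse, the optimality condition in \eqref{can} expresses $\nabla f_\X(x)$ through a point of $\conv\Pi(y)$. Flattening this loss near its minima gives WQC.

Example~\ref{comb} shows that PL$^*$ needs another construction. Lemma~\ref{lyap} reduces the problem to finding a Lipschitz vector field that vanishes on $\X$ and attracts nearby points fast enough. In the plane we flow along the rays of a Riemann map. In higher dimensions we first build a Lipschitz iteration that contracts the distance to $\X$. We realize one step of it by shears in twice as many variables. A position on the circle then serves as a clock, which schedules these steps at all scales.

\subsection{Some lemmas}
We repeatedly use the following \emph{gluing principle}: a map $F$ with $\|F\|\le C\delta$ that is locally $C$-Lipschitz off $\X$ is $C$-Lipschitz. Indeed, either the segment $[x,x']$ avoids $\X$, or $\delta(x)+\delta(x')\le\|x-x'\|$.

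The first lemma is standard in quantitative topology (compare \cite{Sem}). A proof is in the appendix.

\begin{lemma}\label{retract}
The set $\X$ is LLC if and only if there are $r,C_0>0$ and a continuous map $R:N_r\to\X$ with
\begin{equation}\label{R}
\|R(x)-x\|\le C_0\,\delta(x).
\end{equation}
\end{lemma}

The next lemma is a scale-invariant form of the classical converse Lyapunov construction (compare \cite{Wil}).

\begin{lemma}\label{lyap}
Let $v$ be a Lipschitz vector field on $\R^d$ that vanishes on $\X$, with flow $\phi_\tau$. Suppose that for some $q,A,r>0$,
\begin{equation}\label{integral}
\int_0^\infty\delta(\phi_\tau x)^q\,d\tau\le A\,\delta(x)^q\qquad(x\in N_r).
\end{equation}
Then some loss for $\X$ satisfies PL$^*$ and is $C^\infty$ off $\X$.
\end{lemma}

\begin{proof}
Let $\ell$ be the Lipschitz constant of $v$. In time $\tau$, the flow changes $\delta$ by a factor between $e^{-\ell\tau}$ and $e^{\ell\tau}$. Restricting the integral in \eqref{integral} to $[\tau,\tau+1]$ gives $\delta(\phi_\tau x)\le C_1\delta(x)$ on $N_r$, with $C_1=e^\ell A^{1/q}$. Also, some $\sigma\le T$ satisfies $\delta(\phi_\sigma x)\le(A/T)^{1/q}\delta(x)$. Applying the first bound at $\phi_\sigma x$ and taking $T$ large, we obtain $\delta(\phi_Tx)\le\delta(x)/2$ on $N_r$.

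The function $V(x)=\int_0^T\delta(\phi_\tau x)\,d\tau$ is Lipschitz and comparable to $\delta$. At its points of differentiability in $N_r$,
\[
(\nabla V(x),v(x))=\delta(\phi_Tx)-\delta(x)\le-\delta(x)/2.
\]
Take a smooth partition of unity $\{\eta_j\}_{j\in\Z}$ on $\R^d\setminus\X$ with $\eta_j$ supported in $\{2^{-j-2}\le\delta\le2^{-j+1}\}$ and $\|\nabla^k\eta_j\|\le C2^{kj}$ for $k=1,2$. Let $V_j$ be the mollification of $V$ at radius $\epsilon2^{-j}$, with $\epsilon$ small. On the support of $\eta_j$,
\[
|V_j-V|\le C\epsilon\delta,\qquad\|\nabla V_j\|\le C,\qquad\|\nabla^2V_j\|\le C/(\epsilon\delta).
\]
Since $v$ and $\delta$ are Lipschitz, we also have $(\nabla V_j,v)\le-\delta/2+C\epsilon\delta$ on the part of this support in $N_{r/2}$.

Put $W=\sum_j\eta_jV_j$ off $\X$ and $W=0$ on $\X$. Then
\[
\nabla W=\sum_j\eta_j\nabla V_j+\sum_j(V_j-V)\nabla\eta_j,
\]
and the second sum is $\mathcal O(\epsilon)$. Recall that $\|v\|\le\ell\delta$. For a fixed small $\epsilon$, the function $W$ is therefore comparable to $\delta$, and $(\nabla W,v)\le-\delta/4$ on $N_{r/2}\setminus\X$. Thus $\|\nabla W\|\ge1/(4\ell)$ there. Everywhere off $\X$ we have $\|\nabla W\|\le C$ and $\|\nabla^2W\|\le C/\delta$.

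Let $f=W^2$. It is differentiable, $\|\nabla f\|\le C\delta$, and its Hessian is bounded off $\X$. By gluing, $\nabla f$ is Lipschitz. Finally, $\|\nabla f\|^2=4f\|\nabla W\|^2\ge f/(4\ell^2)$ on $N_{r/2}\setminus\X$.
\end{proof}

The retraction in \eqref{R} need not have a modulus of continuity that is uniform across scales, so mollifying it need not give a Lipschitz map. A compactness argument repairs this.

\begin{lemma}\label{step}
If $\X$ is LLC, there are $M\ge1$ and $r_1>0$ with the following property. For every $\eta\in(0,1)$ there is a Lipschitz map $w:\R^d\to\R^d$ with $\|w\|\le M\delta$ and
\[
\delta(x+w(x))\le\eta\,\delta(x)\qquad(x\in N_{r_1}).
\]
\end{lemma}

\begin{proof}
Take $R,r,C_0$ from Lemma~\ref{retract}. We first claim that for each $\epsilon\in(0,1)$ there is a $\Lambda$ such that every ball $B(p,s)$, with $p\in\X$ and $s\le r$, admits a $\Lambda$-Lipschitz map $R_{p,s}:B(p,s)\to\R^d$ satisfying
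\begin{equation}\label{local}
\delta(R_{p,s}(x))\le\epsilon s,\qquad\|R_{p,s}(x)-x\|\le C_0\delta(x)+\epsilon s.
\end{equation}
The functions $u\mapsto\delta(p+su)/s$ on $B(0,C_0+2)$ are $1$-Lipschitz and vanish at $0$. By Arzel\`a--Ascoli, finitely many of them, indexed by $(p_k,s_k)$, form an $\epsilon'$-net in the uniform norm, where $\epsilon'=\epsilon/(C_0+2)$. On $B(0,1)$, approximate $u\mapsto(R(p_k+s_ku)-p_k)/s_k$ within $\epsilon'$ by a polynomial map $G_k$. Its values lie in $B(0,C_0+2)$. Given $(p,s)$, choose an index $k$ from the net and set $R_{p,s}(p+su)=p+sG_k(u)$. This gives \eqref{local}. Only finitely many $G_k$ occur, which proves the claim.

By the Vitali covering lemma, $N_{r_1}\setminus\X$ is covered by balls $B(x_i,\delta_i/4)$, $i\ge1$, with centers in that set, $\delta_i=\delta(x_i)$, and the balls $B(x_i,\delta_i/20)$ disjoint. By volume comparison, each ball $B(x,\delta(x)/2)$ meets at most $J$ of the balls $B(x_i,\delta_i/2)$, where $J$ depends only on $d$. We use
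\[
M=(C_0+2)^J,\qquad A=2(M+1),\qquad r_1=r/A,\qquad\epsilon=\eta/(2AM).
\]
Let $\theta_i:\R^d\to[0,1]$ be $4/\delta_i$-Lipschitz, equal to $1$ on $B(x_i,\delta_i/4)$ and to $0$ outside $B(x_i,\delta_i/2)$. Let $R_i=R_{p_i,A\delta_i}$, where now $p_i\in\Pi(x_i)$. Define $P_0(x)=x$ and
\[
P_i(x)=P_{i-1}(x)+\theta_i(x)\big[R_i(P_{i-1}(x))-P_{i-1}(x)\big],
\]
skipping the step if $\theta_i(x)=0$.

For a fixed $x$, at most $J$ steps are performed. In each of them $\delta_i/2\le\delta(x)\le3\delta_i/2$, so by \eqref{local} the current point $z$ moves by at most $C_0\delta(z)+\eta\delta(x)/M$. The quantity $\delta(x)+\|z-x\|$ thus grows by a factor of at most $C_0+2$ per step, and never exceeds $M\delta(x)$. In particular, $\|z-p_i\|\le\frac32(M+1)\delta_i<A\delta_i$, so every step is defined.

Let $x+w(x)$ be the final point. Then $\|w\|\le M\delta$. If $x\in N_{r_1}\setminus\X$, some step has $\theta_i(x)=1$, and after it $\delta(z)\le\eta\delta(x)/M$. Each later step multiplies this bound by at most $C_0+2$. Hence $\delta(x+w(x))\le\eta\delta(x)$.

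Near any point off $\X$, at most $J$ steps occur. Each turns a local Lipschitz constant $K$ into at most $(\Lambda+2)K+C$. Gluing shows that $w$ is Lipschitz.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{T1}]
(i) The function
\[
u(y)=\tfrac12\|y\|^2-\tfrac12\delta(y)^2=\max_{p\in\X}\big\{(y,p)-\tfrac12\|p\|^2\big\}
\]
is convex, with $\partial u(y)=\conv\Pi(y)$. Expanding the squares in \eqref{can} gives
\[
f_\X(x)=\tfrac12\|x\|^2-\tfrac12\min_y\big\{u(y)+\tfrac12\|y-2x\|^2\big\}.
\]
The unique optimizer is $y=\operatorname{prox}_u(2x)$. Its optimality condition and the gradient formula for the Moreau envelope give
\begin{equation}\label{opt}
c:=2x-y\in\conv\Pi(y),\qquad\nabla f_\X(x)=y-x=\tfrac12(2\operatorname{prox}_u-I)(2x).
\end{equation}
The map $2\operatorname{prox}_u-I$ is nonexpansive, so $\nabla f_\X$ is $1$-Lipschitz. Testing $y=x$ in \eqref{can} gives $f_\X\ge\delta^2/4$. For $x\in\X$ we have $\delta(y)\le\|x-y\|$, so $f_\X(x)=0$. The upper bound follows from \eqref{upper}.

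(ii) Put $D=\delta(y)$. Optimality of $y$ gives $D\ge\delta(x)>0$. By \eqref{opt}, $\|y-c\|=mD$ with $\chi(y)\le m\le1$, and $\|y-x\|=\|x-c\|=mD/2$. Hence $D\le\delta(x)+D/2$, that is, $D\le2\delta(x)$.

Write $c=\sum\theta_ip_i$ as a convex combination of points of $\Pi(y)$. Then $\sum\theta_i\|p_i-c\|^2=(1-m^2)D^2$, and so
\[
\delta(x)^2\le\sum\theta_i\|x-p_i\|^2=\|x-c\|^2+(1-m^2)D^2=\big(1-\tfrac34m^2\big)D^2.
\]
Since $\|y-x_p\|\ge D$, it follows that
\[
(y-x,x-x_p)=\tfrac12\big(\|y-x_p\|^2-\|y-x\|^2-\delta(x)^2\big)\ge\frac{m^2D^2}4\ge\frac{m^2}{4-3m^2}\,\delta(x)^2.
\]
The last coefficient increases with $m$.

(iii) If $\chi_*>0$, part (ii) gives LRSI and, as $r\downarrow0$, the upper bound in \eqref{kappa}. Conversely, let $f$ satisfy LRSI on $N_r$. For $x\in N_r\setminus\X$, let $c$ be the point of $\conv\Pi(x)$ nearest to $x$. Averaging LRSI over the projections and using \eqref{upper}, we get
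\[
\mu\delta(x)^2\le(\nabla f(x),x-c)\le L\chi(x)\delta(x)^2.
\]
Thus $\chi_*\ge\mu/L$.

(iv) Let $\X$ consist of two unit segments from the origin that make angles $\pm\alpha$ with $e_1$, where $\alpha=\arcsin\nu$. The only nearby points with several projections are $te_1$, $t>0$. There $\delta=t\nu$ and $\chi=\nu$, so $\chi_*=\nu$.

Let $f$ satisfy LRSI. Averaging over the two projections gives $(\nabla f(te_1),e_1)\ge\mu t$, so $f(te_1)\ge\mu t^2/2$ for small $t$. Take $h=t\sin\alpha\cos\alpha/(1+\cos^2\alpha)$. The Lipschitz bound on $\nabla f$ and \eqref{upper} give
\[
f(te_1)\le\frac{f(te_1+he_2)+f(te_1-he_2)}2+\frac{Lh^2}2
\le\frac L2\big[(t\sin\alpha-h\cos\alpha)^2+h^2\big]=\frac{Lt^2}{2}\,\frac{\nu^2}{2-\nu^2}.
\]
Hence $L/\mu\ge2/\nu^2-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. Under NNS$^+$, averaging gives $(\nabla f(x),x-c)>0$ for every $c\in\conv\Pi(x)$. Thus $x\notin\conv\Pi(x)$, which proves (iv)$\Rightarrow$(i).

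Assume (i), and choose $r\le1$ with $\chi>0$ on $N_{2r}\setminus\X$. By Theorem~\ref{T1}(ii),
\[
a(x):=\min_{x_p\in\Pi(x)}(\nabla f_\X(x),x-x_p)>0\qquad\text{on }N_r\setminus\X.
\]
Since $\Pi$ has a closed graph, $a$ is lower semicontinuous. It therefore has a positive lower bound on each compact subset of $N_r\setminus\X$. Mollification and a locally finite partition of unity give $g\in C^\infty(\R^d\setminus\X)$ with $f_\X/2\le g\le2f_\X$, and with $\delta\,\|\nabla g-\nabla f_\X\|\le a/2$ on $N_r\setminus\X$. Set $g=0$ on $\X$. Then $g\le1$ on $N_r$, and $(\nabla g(x),x-x_p)\ge a(x)/2$ on $N_r\setminus\X$.

For $k\ge1$, let $\alpha_k>0$ be a lower bound for $a/2$ on $N_r\cap\{g\ge1/k\}$. Define
\[
F_k=\exp\Big(-\frac1{\alpha_k(g-1/k)}\Big)\ \text{ where }g>1/k,\qquad F_k=0\ \text{ elsewhere}.
\]
Each $F_k$ is $C^\infty$ on $\R^d$. On $N_r\cap\{g>1/k\}$,
\[
(\nabla F_k(x),x-x_p)=F_k(x)\,\frac{(\nabla g(x),x-x_p)}{\alpha_k(g(x)-1/k)^2}\ge F_k(x),
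\]
and on the rest of $N_r$ both $F_k$ and $\nabla F_k$ vanish. Choose $c_k>0$ so that the derivatives of $c_kF_k$ of orders $0,\dots,k$ are at most $2^{-k}$ on $B(0,k)$. Then $\sum c_kF_k$ is a $C^\infty$ loss for $\X$ satisfying WQC with $\zeta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(i)]
We use {\L}ojasiewicz's length estimate. Along the gradient flow $\phi_\tau$ in $N_r\setminus\X$, condition PL$^*$ gives
\[
\tfrac{d}{d\tau}\sqrt f\le-\tfrac12\sqrt\mu\,\|\nabla f\|,\qquad\tfrac d{d\tau}f\le-\mu f.
\]
By \eqref{upper}, the trajectory from $x$ has length at most $\sqrt{2L/\mu}\,\delta(x)$. For small $\delta(x)$ it therefore stays in $N_r$ and converges to a point $R(x)\in\X$, with
\[
\|\phi_\tau x-R(x)\|\le\sqrt{2L/\mu}\;e^{-\mu\tau/2}\delta(x).
\]
The convergence is uniform, so $R$ is continuous. Taking $\tau=0$ gives \eqref{R}, and Lemma~\ref{retract} applies.
\end{proof}

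\begin{proof}[Proof of Theorem~\ref{T3}(ii)]
Let $\X\subset\mathbb C$ be LLC, with $R,r,C_0$ as in \eqref{R}. Nearby points $a,b\in\X$ are joined by $R([a,b])$, so $\X$ has finitely many components. Losses for the components can be combined by cutoffs, and a single point is trivial. We may thus assume that $\X$ is connected and is not a point.

Each component $\Omega$ of $\widehat{\mathbb C}\setminus\X$ is then conformally a disc. No bounded component lies in $N_r$. Otherwise the map equal to $R$ on $\Omega$ and to the identity elsewhere would be a continuous map of the plane that omits $\Omega$ and is the identity outside a bounded set, contrary to Brouwer's theorem. So every bounded component contains a disc of radius $r$, and there are finitely many components.

\emph{Step 1: the vector field.} Fix $\Omega$ and a Riemann map $\varphi:\mathbb D\to\Omega$, with $\varphi(0)=\infty$ if $\infty\in\Omega$. Put $g(w)=\varphi(e^{iw})$ for $w=t+is$, $s>0$. This map is $2\pi$-periodic and is univalent on vertical strips of width less than $2\pi$. For $s\le1$,
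\begin{equation}\label{koebe}
\tfrac14s|g'(w)|\le\delta(g(w))\le3s|g'(w)|,\qquad s|g''(w)|\le4|g'(w)|.
\end{equation}
The first and last bounds are those of Koebe and Bieberbach on the open disc of radius $s$ about $w$ (see \cite{Pom}). For the middle one, the Schwarz--Pick lemma for $\varphi^{-1}$ on the open disc of radius $\delta(g(w))$ about $g(w)$ gives $\delta(g(w))\le2\sinh(s)|g'(w)|$.

On each $\Omega$, define
\[
v(g(w))=-i\,\theta(s)\,g'(w),\qquad\theta(s)=\max\{0,\min\{s,1-s\}\},
\]
and put $v=0$ at $\varphi(0)$ and on $\X$. By \eqref{koebe}, $|v|\le4\delta$, and $v$ is locally $5$-Lipschitz off $\X$. So $v$ is Lipschitz. For $s\le1/2$, its flow is $\phi_\tau(g(t+is))=g(t+ise^{-\tau})$.

Let $z\in\Omega$ with $\delta(z)$ small. Then $z=g(t+is)$ with $s\le1/3$. Put $\Delta=\{t'+iu:|t'-t|<u<s\}$. By \eqref{koebe}, $|g'(t'+iu)|\ge e^{-4}|g'(t+iu)|$ on $\Delta$, and hence
\begin{equation}\label{area}
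\int_0^\infty\delta(\phi_\tau z)^2d\tau\le9\int_0^su|g'(t+iu)|^2du\le C\iint_\Delta|g'|^2=C\operatorname{area}g(\Delta).
\end{equation}
It remains to show that $g(\Delta)\subset B(z,C\delta(z))$. Estimates of this type belong to the theory of John disks \cite{NV,Pom}. We give a direct proof.

\emph{Step 2: a small crosscut.} Put $h=(g-z)/\delta(z)$ and $\omega(u)=1/((e+u)\log(e+u))$. Then
\[
\iint_{\mathbb C}\omega(|\cdot|)^2<\infty,\qquad\int_0^\infty\omega(u)\,du=\infty.
\]
Let $\Gamma_\rho$ be the open upper semicircle $|w-t|=\rho$, and let $l(\rho)=\int_{\Gamma_\rho}\omega(|h|)|h'|\,|dw|$. Cauchy--Schwarz and univalence give
\[
\int_{2s}^{3s}\frac{l(\rho)^2}{\pi\rho}\,d\rho\le\iint_{\mathbb C}\omega(|\cdot|)^2.
\]
So $l(\rho)$ is bounded by an absolute constant for some $\rho\in(2s,3s)$. By \eqref{koebe}, so is $|h(t+i\rho)|$. Since $\int_0^\infty\omega=\infty$, we conclude that $|h|\le K$ on $\Gamma_\rho$, with $K$ absolute. Thus $g(\Gamma_\rho)$ lies in $B(z,K\delta(z))$ and has finite length. It has endpoints $a,b\in\partial\Omega\subset\X$.

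\emph{Step 3: closing the crosscut.} For small $\delta(z)$, the set $E=R([a,b])$ is defined. It is a connected subset of $\X$ containing $a$ and $b$. The compact set $F=g(\Gamma_\rho)\cup E$ lies in $B'=B(z,(1+C_0)K\delta(z))$, and $\varphi(0)\notin B'$ when $\delta(z)$ is small.

Janiszewski's theorem \cite{Pom} states that if two closed subsets of the sphere have connected intersection and neither separates two given points, then their union does not separate them. Here $F\cap\X=E$ is connected. A point of $g(\Delta)$ is separated from $\varphi(0)$ by $F\cup\X$, because $\Delta$ lies under $\Gamma_\rho$. It is not separated from $\varphi(0)$ by $\X$. It is therefore separated from $\varphi(0)$ by $F$, and so it lies in $B'$.

Now \eqref{area} gives \eqref{integral} with $q=2$. One radius works for all of the finitely many components $\Omega$, and Lemma~\ref{lyap} completes the proof.
\end{proof}

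\begin{proof}[Proof of Corollary~\ref{jordan}]
By Ahlfors' theorem (see \cite{Pom}), a Jordan curve is a quasicircle exactly when any two of its points $a,b$ bound a subarc of diameter at most $C|a-b|$. It suffices to check this for nearby points. If the curve is LLC, then $R([a,b])$ contains such a subarc. Conversely, under Ahlfors' condition and for small $s$, the set $\X\cap B(p,s)$ lies in a proper subarc contained in $B(p,Cs)$, and that subarc is contractible.
\end{proof}

The last proof uses two classical devices. The shears are a form of Klee's trick \cite{Klee}. The circle factor is suggested by Mather's trick \cite{Mat} and by Miller's work on mapping cylinder neighborhoods \cite{Mil}. Those arguments are topological, whereas we need Lipschitz bounds that are uniform over all scales.

\begin{proof}[Proof of Theorem~\ref{T3}(iii)]
Let $Y=\X\times\{0\}\times S^1$. If $Y$ is a PL$^*$ set, it has a retraction $R_Y$ as in \eqref{R}. The first component of $R_Y(x,0,e_1)$ is such a retraction for $\X$, so $\X$ is LLC.

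Conversely, let $\X$ be LLC, and take $M,r_1$ from Lemma~\ref{step}. For $z=(x,y)\in\R^{2d}$ use the norm $\|x\|+\|y\|$. In this norm, the distance to $\X\times\{0\}$ is $D(z)=\delta(x)+\|y\|$.

\emph{Step 1: one contracting cycle.} Fix an even integer $Q\ge8(M+1)$, and take $w$ from Lemma~\ref{step} with $\eta=1/(2Q)$. Put $\epsilon=1/(2QM)$, and define $K$ by $e^{-K}=\epsilon/(2Q)$. Let $\beta_1,\beta_2,\beta_3\ge0$ be smooth functions of integral one, supported in the interiors of the three consecutive thirds of $[0,1]$. Define
\[
b(\sigma,z)=\beta_1(\sigma)\,(0,-Ky)+\beta_2(\sigma)\,(0,\epsilon w(x))+\beta_3(\sigma)\,(y/\epsilon,0).
\]
The time-one map of $dz/d\sigma=b(\sigma,z)$ is
\[
(x,y)\mapsto\big(x+w(x)+e^{-K}y/\epsilon,\ \ e^{-K}y+\epsilon w(x)\big).
\]
If $D(z(0))\le r_1$, our choices give
\begin{equation}\label{cycle}
D(z(1))\le D(z(0))/Q,\qquad\max_\sigma D(z(\sigma))\le2(M+1)D(z(0))\le\tfrac Q4D(z(0)).
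\end{equation}
Also, $\|b\|\le\ell D$ for some $\ell>0$.

\emph{Step 2: localization in scale.} Let $s_j=Q^{-j}$. Choose $j_0\ge1$ with $s_{j_0}\le r_1$, and choose an integer $k$ with $e^\ell Q^{3-k}\le Q^{-1}$. Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[Q^{3-k},Q/2]$ and to $0$ outside $(Q^{2-k},Q)$. For $j\ge j_0$, put $b_j=\psi(D/s_j)\,b$. Then
\begin{equation}\label{support}
b_j=0\quad\text{unless}\quad s_{j+k-2}<D<s_{j-1}.
\end{equation}
The time-one map of $b_j$ sends $\{D\le s_j\}$ into $\{D\le s_{j+1}\}$. Indeed, if the trajectory meets $\{D\le s_{j+k-3}\}$, Gr\"onwall's inequality bounds the final value of $D$ by $e^\ell s_{j+k-3}\le s_{j+1}$. Otherwise, by the second bound in \eqref{cycle}, it coincides with the trajectory of $b$, and the first bound applies.

\emph{Step 3: the schedule.} For $j\ge j_0$, a \emph{slot of level $j$} is an interval $[a,a+s_{j+k}]$ with $a\in(\Z+\frac12)s_j$. For $t$ in such a slot, put
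\[
F_j(t,z)=s_{j+k}^{-1}\,b_j\big((t-a)/s_{j+k},\,z\big),
\]
and put $F_j=0$ at all other times. Let $F=\sum_{j\ge j_0}F_j$. This field is $1$-periodic in $t$ and locally Lipschitz on $\{D>0\}$. We study solutions of
\begin{equation}\label{ode}
dz/dt=F(t,z),\qquad D(z)>0.
\end{equation}
By uniqueness, a solution cannot cross a level set of $D$ while $F$ vanishes on that set.

All slots of level $j$ lie in $H_j=\Z s_j+[s_j/2,s_j)$. Since $Q$ is even, the slots of level $i$ with $j-k<i<j$ lie in $\Z s_j+[0,s_{j+1}]$, and so they miss $H_j$. In particular, slots of distinct levels differing by less than $k$ are disjoint. Together with \eqref{support}, this gives two facts.
\begin{itemize}
\item[(A)] During a slot of level $j$, we have $F=F_j$ on $\{s_{j+k-1}\le D\le s_{j-1}\}$, and $F$ vanishes on the two bounding level sets. A solution that starts in $\{D\le s_{j+k-1}\}$ stays there. By Step 2, a full slot therefore sends $\{D\le s_j\}$ into $\{D\le s_{j+1}\}$.
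\item[(B)] Outside the slots of levels in $(m-k,m]$, the field $F$ vanishes on $\{D=s_m\}$.
\end{itemize}

\emph{Step 4: solutions of \eqref{ode} are short-lived.} Suppose that a slot of level $j$ begins at $t_j$ and that $D(z(t_j))\le s_j$. By (A), $D\le s_{j+1}$ when the slot ends. The next slot of level $j+1$ begins at $t_{j+1}=t_j+s_{j+1}/2$. The open interval between these two slots lies in $H_j$, so it meets no slot of a level in $(j-k,j)$. It also meets no slot of level $j$ or $j+1$. By (B) with $m=j+1$, we get $D(z(t_{j+1}))\le s_{j+1}$.

By induction, $D(z(t_i))\le s_i$ for all $i\ge j$, as long as the solution exists. The times $t_i$ increase to a limit smaller than $t_j+s_j$. Since \eqref{ode} requires $D>0$, the solution cannot be continued to time $t_j+s_j$.

Now start at an arbitrary time $t_0$ with $D_0=D(z(t_0))$ small. Choose $m$ with $s_{m+k+1}<D_0\le s_{m+k}$; for small $D_0$ we have $m\ge j_0+k$. Let $t_*\in[t_0,t_0+s_m]$ be the first time at which a slot of some level $j\in(m-k,m]$ begins. If $t_0$ lies in an earlier slot of a level $i\in(m-k,m]$, then $D_0\le s_{i+k-1}$, and (A) keeps $D\le s_{i+k-1}\le s_m$ until that slot ends. For the remaining time before $t_*$, (B) keeps $D\le s_m$. So $D(z(t_*))\le s_j$, and the preceding paragraphs apply. The lifetime of the solution is at most
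\begin{equation}\label{life}
s_m+s_j\le2s_{m-k}\le2Q^{2k+1}D_0.
\end{equation}

\emph{Step 5: the autonomous field.} On $\R^{2d}\times(\R/\Z)\times\R$, consider
\begin{equation}\label{auto}
\frac{dz}{d\tau}=D(z)F(t,z),\qquad\frac{dt}{d\tau}=D(z),\qquad\frac{du}{d\tau}=-u.
\end{equation}
The field $b$ is Lipschitz in $z$, and $\|b\|+\|\partial_\sigma b\|\le CD$. Hence $F_j$ is bounded by $C$ and is $C/s_j$-Lipschitz in $(t,z)$, with $C$ independent of $j$. On its support $D\le Qs_j$, so the fields $DF_j$ are uniformly Lipschitz. By \eqref{support}, at most $k$ of them are nonzero near any point with $D>0$. Gluing shows that the right side of \eqref{auto} is Lipschitz. It vanishes on $\{D=0,\ u=0\}$.

A trajectory of \eqref{auto} with $D_0>0$ keeps $D>0$. Along it, $z$ solves \eqref{ode} as a function of $t$, and $\int_0^\infty D\,d\tau$ is the total advance of $t$. By \eqref{life},
\[
\int_0^\infty(D+|u|)\,d\tau\le C(D_0+|u_0|)
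\]
whenever $D_0$ is small. This also holds when $D_0=0$.

Finally, identify $(t,u)$, $|u|<1/2$, with $(1+u)e^{2\pi it}\in\R^2$. Multiply the field by a smooth cutoff equal to $1$ on the compact, forward invariant set $\{D\le1,\ |u|\le1/4\}$. We obtain a Lipschitz field on $\R^{2d+2}$ that vanishes on $Y$. Since $D+|u|$ is comparable to the distance to $Y$, Lemma~\ref{lyap} applies to $Y$ with $q=1$.
\end{proof}

\section{Summary and Discussion}
The conditions of \cite{KL} place exact geometric restrictions on the set of minima. The hypothesis behind the faster SGD bound can be met precisely when $\chi_*>0$, and the hypothesis behind the slower one precisely when the weak feature size is positive. The PL$^*$ condition is governed instead by linear local contractibility.

We have not characterized PL$^*$ sets inside a fixed $\R^d$ with $d\ge3$. By Example~\ref{knot}, any answer must involve the embedding. We also do not know whether the circle can be omitted from Theorem~\ref{T3}(iii). A PL$^*$ set is a deformation retract of a compact manifold with boundary. Omitting the circle would therefore reprove, for LLC sets, West's theorem \cite{West} that compact absolute neighborhood retracts have finite homotopy type.

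\appendix
\section{Appendix}
\begin{proof}[Proof of Proposition~\ref{rel}]
Assume LRSI. The point $x_p$ is also a projection of $x_t=x_p+t(x-x_p)$ for $0<t\le1$. Thus $(\nabla f(x_t),x-x_p)\ge\mu t\delta(x)^2$, and integration gives $f\ge\mu\delta^2/2$. By \eqref{upper}, WQC holds with $\zeta=\min\{1,2\mu/L\}$, and $\|\nabla f\|^2\ge\mu^2\delta^2\ge2\mu^2f/L$. Conversely, chaining WQC and QG$^*$ gives LRSI. Finally, WQC implies NNS$^+$ because $f>0$ off $\X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{retract}]
Given $R$ and $s\le r$, the homotopy $R((1-t)x+tp)$ contracts $\X\cap B(p,s)$ inside $\X\cap B(p,(1+C_0)s)$.

Conversely, let $\X$ be LLC, and let $U=\{0<\delta<2r\}$ with $r$ small. Since $U$ has covering dimension $d$, it has a locally finite open cover $\{U_i\}$ of multiplicity at most $d+1$ with $U_i\subset B(x_i,\delta(x_i)/2)$ for some $x_i\in U$. We map the nerve of this cover into $\X$, one skeleton at a time. We require the image of each $k$-simplex $\sigma$ to lie in $B(x,A_k\delta(x))$ for every $x\in U_\sigma:=\bigcap_{i\in\sigma}U_i$.

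Sending vertex $i$ to a point of $\Pi(x_i)$ achieves this with $A_0=3$. For a $(k+1)$-simplex $\sigma$, choose $x_\sigma\in U_\sigma$ and $p\in\Pi(x_\sigma)$. The boundary of $\sigma$ is mapped into $\X\cap B(p,(A_k+1)\delta(x_\sigma))$. By LLC, the map extends over $\sigma$ within the concentric ball $\lambda$ times as large. Every $x\in U_\sigma$ satisfies $\|x-x_\sigma\|\le2\delta(x)$ and $\delta(x_\sigma)\le3\delta(x)$. This gives a constant $A_{k+1}$ depending only on $A_k$ and $\lambda$. There are at most $d$ stages, so one small $r$ suffices.

A partition of unity maps $U$ into the nerve. Let $R$ be the composition on $U$ and the identity on $\X$. It satisfies \eqref{R}, and this bound also gives continuity at the points of $\X$.
\end{proof}

\end{document}
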